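\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=red]{hyperref}

\newcommand{\E}[1]{\mathrm{E}\left[#1\right]}
\newcommand{\PP}[1]{\mathrm{P}\left(#1\right)}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\unit}{\mathbf{e}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{On the Shortest Poisson Sums for Infinite Server Queues with Batch Arrivals}
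\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The steady state of an infinite server queue with Poisson arrivals of batches of size $n$ is a sum of $n$ independent scaled Poisson random variables. We ask how much shorter the sum can be if a total variation error $\eps$ is allowed and the positive integer weights and the Poisson means are chosen freely. For exponential service with $\rho=\lambda/\mu$, all $n\ge2$ and all $\eps\le1/2$, we prove that the least number of terms lies between $\log_2\log_2 n+cR-C$ and $\log_2\log_2 n+CR$. Here $R=\min\{n,\eps^{-1/\rho}\}$, and the positive constants depend only on $\rho$. If negative weights and a translation are permitted, the answer is of order $R$. For fixed $\eps\in(0,1)$, the value $\log_2\log_2 n+O(1)$ extends to every service density that has finite mean and is positive on a set of infinite measure, and to random batch sizes of order $n$. In contrast, for fixed batch sizes and any service density with bounded support, at least $(1-\eta)n$ terms are needed once $\eps$ is below a threshold that depends on $\eta>0$ but not on $n$.
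\end{abstract}

\section{Introduction}\label{intro}

Infinite server queues with batch arrivals have been analyzed through their transforms since the work of Shanbhag \cite{shanbhag} and Brown and Ross \cite{brownross}. Daw and Pender \cite{dp} gave the steady state a simple probabilistic form. If batches of size $n$ arrive at Poisson rate $\lambda$ and services are exponential with rate $\mu$, then the number in system satisfies
\begin{equation}\label{dprep}
Q_\infty(n)\stackrel{D}{=}\sum_{j=1}^n jY_j,\qquad Y_j\sim\Pois(\rho/j)\ \text{independent},\qquad \rho=\frac{\lambda}{\mu}.
\end{equation}
They named this law the harmonic Hermite distribution, and they pointed out that it can be sampled from $n$ Poisson variables. For general service they obtained the same form, with means given by expected spacings of order statistics. For unbounded random batch sizes their sum is infinite. Daw, Fralix and Pender \cite{dfp} later extended the decomposition to time-varying systems with dependent services, again with a term for each possible number of customers remaining from a batch.

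In this paper we study how far this representation can be shortened. No term can be saved in \eqref{dprep} if equality is required, because a compound Poisson law determines its jump measure. We therefore allow an error $\eps$ in total variation, and we let the weights and means be re-chosen freely. Writing $m_\eps$ for the least number of terms when the weights are positive integers, our main result for exponential service is that
\[
\log_2\log_2 n+c\min\{n,\eps^{-1/\rho}\}-C\ \le\ m_\eps(Q_\infty(n))\ \le\ \log_2\log_2 n+C\min\{n,\eps^{-1/\rho}\}
\]
for all $n\ge2$ and $0\le\eps\le1/2$, where $c,C>0$ depend only on $\rho$. Thus at fixed accuracy the sum can be shortened doubly exponentially and no further, while at accuracy $n^{-\rho}$ it is already optimal up to a constant factor.

Earlier work on large batches has concentrated on the scaled queue $Q_\infty(n)/n$. Its shot noise limits are developed in \cite{degraaf,dp,dhp,dfp}. For \eqref{dprep} the limit is the generalized Dickman distribution. Bhattacharjee and Goldstein \cite{bg} bounded the error of this limit in a smooth metric, and Bhattacharjee and Schulte \cite{bs} found its exact order $n^{-\min\{1,\rho\}}$ in the Kolmogorov metric; see \cite{b26} for randomly weighted sums. Those results compare the queue with one fixed continuous law. Here we optimize over all Poisson sums, in a metric that sees individual integers.

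Three other works are close in spirit. Tan, Lu and Xia \cite{tlx} study the replacement of a weighted Poisson sum by a single scaled Poisson variable. Diakonikolas, Kane and Stewart \cite{dks} show that every Poisson binomial law is $\eps$-close to one with $O(\log(1/\eps))$ distinct parameters. De, Long and Servedio \cite{dls} use shift invariance to describe the structure of sums with a fixed number of distinct weights. We know of no earlier lower bound on the length of approximate Poisson sums for these queues, and of no total variation approximation of \eqref{dprep} by a Poisson sum with $o(n)$ terms.

Several of our tools are classical. Bounding total variation through a transform and its derivative goes back to Carlson and Beurling, and is standard in compound Poisson approximation \cite{cek}. Recovering a jump measure by a convolution logarithm is the idea behind decompounding \cite{bgr}. Quadrature rules that are both unbiased and exact on polynomials appear in Haber \cite{haber}. We combine these with a Littlewood--Paley decomposition and a counting argument.

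\subsection{Main Contributions of Paper}

We establish four results.
\begin{enumerate}[i)]
\item For exponential service and fixed batch size, we prove the two-sided bound displayed above (Theorem~\ref{main}). The coefficient of $\log_2\log_2 n$ is exact, and no logarithmic factor is lost in $\eps$.
\item In the same setting, we show that the order is $\min\{n,\eps^{-1/\rho}\}$ if negative weights and a translation are allowed (also Theorem~\ref{main}). The iterated logarithm is therefore the cost of keeping the positive, untranslated form of \eqref{dprep}.
\item For fixed batch size and any service density with bounded support, we show that the fraction of the $n$ terms that can be saved tends to zero with $\eps$, uniformly in $n$ (Theorem~\ref{bounded}).
\item For service densities that have finite mean and are positive on a set of infinite measure, and for fixed or random batch sizes of order $n$ in the sense of \eqref{batchcond}, we show that $\log_2\log_2 n+O(1)$ terms are necessary and sufficient at each fixed $\eps\in(0,1)$ (Corollary~\ref{unbounded}).
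\end{enumerate}

\subsection{Organization of Paper}

Section~\ref{fixedSec} treats batches of a fixed size and contains the first three results. Section~\ref{randomSec} allows the batch size to be random and proves the fourth. Each opens with its model and an outline. Section~\ref{concSec} discusses the scope of the results and some open questions.

\section{Batches of Fixed Size}\label{fixedSec}

A \emph{Poisson sum with $m\ge1$ terms} is a random variable
\[
Z=\sum_{i=1}^m a_iY_i,\qquad Y_i\sim\Pois(\alpha_i)\ \text{independent},\qquad \alpha_i\ge0,
\]
whose weights $a_i$ are positive integers. A \emph{signed Poisson sum with $m$ terms} has the form $a_0+\sum_{i=1}^m a_iY_i$ with arbitrary integers $a_0,\dots,a_m$. For an integer-valued $X$, let $m_\eps(X)$ be the least $m$ for which some Poisson sum $Z$ with $m$ terms satisfies
\[
\dtv(X,Z)=\sup_B|\PP{X\in B}-\PP{Z\in B}|\le\eps .
\]
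Let $m^\pm_\eps(X)\le m_\eps(X)$ be the corresponding number for signed sums.

We regard measures on $\Z$ as elements of the convolution algebra $\ell^1(\Z)$, with norm $\|f\|=\sum_j|f(j)|$ and transform $\hat f(\theta)=\sum_jf(j)e^{\ii j\theta}$. The unit mass at $j$ is $\unit_j$. For a finite measure $\nu\ge0$, the compound Poisson law with jump measure $\nu$ is the convolution exponential $\CP(\nu)=\exp(\nu-\|\nu\|\unit_0)$. The Poisson sum above has law $\CP(\sum_i\alpha_i\unit_{a_i})$.

Subsection~\ref{fourierSub} collects Fourier estimates for exponential service. Subsection~\ref{lowerSub} proves the lower bounds, and Subsection~\ref{upperSub} gives a construction that matches them. In these three subsections $Q_\infty(n)$ is as in \eqref{dprep}, which is Proposition 2.4 of \cite{dp}, and $c,C$ denote positive constants that may change from line to line and depend only on $\rho$ unless we say otherwise. Subsection~\ref{boundedSub} turns to bounded service times. Throughout, $n\ge2$.

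\subsection{Fourier Estimates for the Markovian System}\label{fourierSub}

We begin with the form of the Carlson--Beurling inequality that we will use.

\begin{lemma}\label{beurling}
Let $L>0$, and let $\varphi$ be a Lipschitz, $2\pi$-periodic function that vanishes on $\{\theta\in[-\pi,\pi]:|\theta|>2/L\}$. If $|\varphi|\le A$ and $|\varphi'|\le AL$ almost everywhere, then $\varphi=\hat f$ with $\|f\|\le3A$.
\end{lemma}
\begin{proof}
Let $f$ be the sequence of Fourier coefficients of $\varphi$. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
\|f\|^2\le\sum_j\frac1{1+j^2/L^2}\cdot\frac1{2\pi}\int_{-\pi}^{\pi}\left(|\varphi|^2+\frac{|\varphi'|^2}{L^2}\right)\dd\theta
\le(1+\pi L)\cdot2A^2\min\left\{1,\frac2{\pi L}\right\}\le6A^2.\qedhere
\]
\end{proof}

Next we split the frequencies into dyadic bands. The letter $T$ will always range over $1,2,4,\dots$. Let $\chi$ be the even function that equals $1$ on $[0,1]$, equals $0$ on $[2,\infty)$, and is linear on $[1,2]$. Define $V_T$ and $W_T$ by
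\[
\hat V_T(\theta)=\chi(n\theta/T)\quad(|\theta|\le\pi),\qquad W_1=V_1,\qquad W_T=V_T-V_{T/2}\quad(T\ge2).
\]
Lemma~\ref{beurling} gives $\|V_T\|\le3$ and $\|W_T\|\le6$. We have $0\le\hat W_T\le1$ and $|\hat W_T'|\le2n/T$. On the support of $\hat W_T$ in $[-\pi,\pi]$ we have $n|\theta|\le2T$, and also $n|\theta|\ge T/2$ if $T\ge2$. Consequently
\[
W_T=W_T*V_{2T},\qquad W_T=0\ \text{ for }T\ge2\pi n,\qquad \sum_TW_T=\unit_0 .
\]
A measure with vanishing moments has little weight at low frequencies, in the following sense.

\begin{lemma}\label{moments}
Let $r\ge1$ and $j_0$ be integers. Suppose that $\Delta\in\ell^1(\Z)$ has $B=\sum_j|j-j_0|^r|\Delta(j)|<\infty$ and $\sum_jj^s\Delta(j)=0$ for $s=0,\dots,r-1$. Then $\|\Delta*V_T\|\le C_rB(T/n)^r$, where $C_r$ depends only on $r$.
\end{lemma}
\begin{proof}
After a translation we may take $j_0=0$. The $r$th derivative of $\hat\Delta$ is bounded by $B$, and the lower ones vanish at the origin. Hence $|\hat\Delta(\theta)|\le B|\theta|^r$ and $|\hat\Delta'(\theta)|\le B|\theta|^{r-1}$. Now apply Lemma~\ref{beurling} to $\hat\Delta\hat V_T$ with $L=n/T$.
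\end{proof}

Let $\Phi_N$ denote the law of $Q_\infty(N)$. In particular $\Phi_n=\CP(\nu)$, where $\nu(j)=\rho/j$ for $1\le j\le n$, and its convolution inverse is $\Phi_n^{-1}=\exp(\|\nu\|\unit_0-\nu)$. The next lemma shows that convolution with $\Phi_n$ damps band $T$ by the factor $T^{-\rho}$ and no more. This is the source of the exponent in $\eps^{-1/\rho}$.

\begin{lemma}\label{bands}
For $1\le N\le n$ and every $T$,
\[
\|\Phi_N*W_T\|\le C(NT/n)^{-\rho},\qquad \|\Phi_n^{-1}*V_T\|\le CT^\rho .
\]
\end{lemma}
\begin{proof}
Let $0<|\theta|\le\pi$. Any sum of $e^{\ii j\theta}$ over consecutive integers $j$ has modulus at most $\pi/|\theta|$. Summation by parts therefore gives
\begin{equation}\label{abel}
\Bigg|\sum_{x<j\le N}\frac{e^{\ii j\theta}}{j}\Bigg|\le\frac{\pi}{x|\theta|},\qquad x>0 .
\end{equation}
Split the sum $\sum_{j\le N}(1-\cos j\theta)/j$ at $x=1/|\theta|$. The terms with $j\le x$ contribute at most $1/2$. If $N>x$, the remaining terms contribute $\log(N/x)+O(1)$ by \eqref{abel}. It follows that
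\[
c(1+N|\theta|)^{-\rho}\le|\hat\Phi_N(\theta)|\le C(1+N|\theta|)^{-\rho}.
\]
Moreover $|\hat\Phi_N'/\hat\Phi_N|=\rho\,|\sum_{j\le N}e^{\ii j\theta}|\le\rho\min\{N,\pi/|\theta|\}$.

On the support of $\hat W_T$, including when $T=1$, we thus have $|\hat\Phi_N'/\hat\Phi_N|\le Cn/T$ and $NT/(2n)\le1+N|\theta|\le3T$. Lemma~\ref{beurling} with $L=n/T$, applied to $\hat\Phi_N\hat W_T$, gives the first bound. Applied to $\hat W_T/\hat\Phi_n$, it gives $\|\Phi_n^{-1}*W_T\|\le CT^\rho$. Summing this over the bands up to $T$ gives the second bound.
\end{proof}

As a first consequence, the queue length is stable under perturbations that are small compared with $n$.

\begin{corollary}\label{perturb}
Let $M\ge1$, and let $U$ be integer-valued and independent of $Q_\infty(n)$, with $\E{|U|}\le nM^{-1-\rho}$. Then $\dtv(Q_\infty(n),Q_\infty(n)+U)\le CM^{-\rho}$.
\end{corollary}
\begin{proof}
Let $\sigma$ be the law of $U$. By Lemma~\ref{bands}, and by Lemma~\ref{moments} with $r=1$,
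\[
\|\Phi_n*(\sigma-\unit_0)\|\le\sum_T\|\Phi_n*W_T\|\,\|(\sigma-\unit_0)*V_{2T}\|\le C\sum_TT^{-\rho}\min\{1,TM^{-1-\rho}\}.
\]
The bands $T\le M$ and the bands $T>M$ each contribute at most $CM^{-\rho}$.
\end{proof}

\subsection{Lower Bounds on the Number of Terms}\label{lowerSub}

There are two obstructions to a short sum. The first is that a positive term must pay for its fluctuations through its mean. We record the available budget in a form that will also serve in Section~\ref{randomSec}.

\begin{lemma}\label{budget}
Let $X\ge0$ have mean at most $A_0n$, and let $Z$ be a Poisson sum with $\dtv(X,Z)\le\eps<1$. Then $\sum_i\alpha_i\min\{a_i,n\}\le An$, where $A$ depends only on $A_0$ and $\eps$.
\end{lemma}
\begin{proof}
With $x=2A_0/(1-\eps)$, Markov's inequality gives $\PP{Z\le xn}\ge(1-\eps)/2$. Hence
\[
\exp\Big(-\sum_i\alpha_i(1-e^{-a_i/n})\Big)=\E{e^{-Z/n}}\ge e^{-x}\,\frac{1-\eps}2 .
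\]
The claim follows because $1-e^{-y}\ge\min\{y,1\}/2$ for $y\ge0$.
\end{proof}

Now reveal the terms in decreasing order of weight. If one term has too large a Poisson mean, then the budget forces it and all later terms to have small weights, and together they cannot fill the gaps left by the earlier terms. As a result, each term can do little more than square the number of likely values. The next proposition makes this precise, while keeping a separate count of the terms with large weights.

\begin{proposition}\label{loglog}
Let $A_0,\tau,\gamma>0$, $\beta\in(0,1]$ and $\eps\in[0,1)$. Let $X$ be a non-negative integer-valued random variable with $\E{X}\le A_0n$ and
\[
\dtv(X,X+j)\le1-\eps-2\gamma\qquad\text{for all integers }0\le j\le\tau n .
\]
Suppose that a Poisson sum $Z$ with $\dtv(X,Z)\le\eps$ has $m$ terms, of which $m_1$ have weight greater than $\beta n$. Then
\[
m\ge\log_2\log_2 n+\frac{m_1}2-C,
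\]
where $C$ depends only on $A_0,\tau,\gamma,\beta$ and $\eps$.
\end{proposition}
\begin{proof}
Constants in this proof depend on the five listed parameters. Let $B\subset\Z$ have $|B|\le\gamma\tau n$. Since $\sum_j\PP{X+j\in B}\le|B|$, some integer $j\in[0,\tau n]$ has $\PP{X+j\in B}\le\gamma$. Hence $\PP{X\in B}\le1-\eps-\gamma$, and so $\PP{Z\in B}\le1-\gamma$. In other words,
\begin{equation}\label{spread}
\PP{Z\in B}>1-\gamma\quad\Longrightarrow\quad|B|>\gamma\tau n .
\end{equation}

Call a term large if its weight exceeds $\beta n$. Label the other $k=m-m_1$ terms so that $a_1\ge\dots\ge a_k$. With $A$ from Lemma~\ref{budget}, the Poisson means of the large terms total at most $A/\beta$, and $\sum_{s\le k}a_s\alpha_s\le An$. Fix an integer $K\ge1$ with $A/(\beta K)+2K^{-2}<\gamma$.

By the inequalities of Markov and Chebyshev, the following holds outside an event of probability at most $A/(\beta K)+K^{-2}$: the Poisson variables of the large terms total at most $K$, and $|Y_s-\alpha_s|\le2^sK\sqrt{\alpha_s}$ for every $s\le k$. When it holds, the sum of the large terms and the first $s$ other terms lies in a fixed set of size at most
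\[
\Pi_s=(m_1+1)^K\prod_{i=1}^s\left(1+2^{i+1}K\sqrt{\alpha_i}\right),\qquad 0\le s\le k .
\]
In particular, \eqref{spread} gives $\Pi_k>\gamma\tau n$.

We claim that $\sqrt{\alpha_s}\le C\Pi_{s-1}$ for $1\le s\le k$. We may assume that $\alpha_s>0$. The remainder $\sum_{i=s}^ka_iY_i$ has variance at most $a_sAn\le(An)^2/\alpha_s$. Outside a further event of probability at most $K^{-2}$, it therefore lies in a fixed set of at most $1+2KAn/\sqrt{\alpha_s}$ integers. This number is at most $Cn/\sqrt{\alpha_s}$ because $\alpha_s\le An$. By \eqref{spread} we get $\Pi_{s-1}\cdot Cn/\sqrt{\alpha_s}>\gamma\tau n$, which proves the claim.

The claim yields $\Pi_s\le C2^s\Pi_{s-1}^2$ with $C\ge1$. Iterating,
\[
2^{-k}\log\Pi_k\le\log\Pi_0+\sum_{s\ge1}2^{-s}\log(C2^s)\le C\log(m_1+2).
\]
Together with $\Pi_k>\gamma\tau n$, this gives $\log n\le C2^k\log(m_1+2)$. Thus
\[
m=k+m_1\ge\log_2\log_2 n+m_1-\log_2\log_2(m_1+2)-C,
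\]
and the proposition follows since $\log_2\log_2(m_1+2)\le m_1/2+1$.
\end{proof}

The second obstruction is that an accurate approximation must reproduce the jump measure $\nu$ at a fine resolution. This remains true when signs and translations are allowed. For the rest of the section we write
\[
R=\min\{n,\eps^{-1/\rho}\},\qquad\text{with }R=n\text{ if }\eps=0 .
\]

\begin{proposition}\label{resolution}
There are constants $R_0,c>0$ and $\beta\in(0,1]$, depending only on $\rho$, with the following property. Let $\eps\le1/2$ and $R\ge R_0$. Then every signed Poisson sum $Z$ with $\dtv(Q_\infty(n),Z)\le\eps$ has at least $cR$ terms. If $Z$ is a Poisson sum, then at least $cR$ of its terms have weight greater than $\beta n$.
\end{proposition}
\begin{proof}
Let $Z=a_0+\sum_ia_iY_i$ have law $\tilde\Phi$, and put $\tilde\nu=\sum_i\alpha_i\unit_{a_i}$ and $\eta=\min\{1/2,\rho/200\}$. For a constant $c_0\in(0,1]$, let $R_0=1/c_0$ and let $T$ be the largest power of two with $T\le c_0R$. Define
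\[
\Psi=(\tilde\Phi-\Phi_n)*\Phi_n^{-1}*V_{2T}.
\]
Lemma~\ref{bands} gives $\|\Psi\|\le C\eps T^\rho\le Cc_0^\rho$. We choose $c_0$ so that this is at most $\eta$. The logarithmic series then defines $D=\log(\unit_0+\Psi)$, with $\|D\|\le2\eta$.

On the interval $|\theta|\le2T/n$, which lies inside $[-\pi,\pi]$, we have $e^{\hat D}=1+\hat\Psi=e^{\phi}$, where
\[
\phi(\theta)=\ii a_0\theta+\sum_j(\tilde\nu(j)-\nu(j))(e^{\ii j\theta}-1).
\]
Both $\hat D$ and $\phi$ are continuous and vanish at $0$, so they agree on this interval.

To remove the affine part of $\phi$, we take a second difference. Let $u(j)=1-\cos(j/n)$, and form the pointwise products $\omega=u\nu$ and $\tilde\omega=u\tilde\nu$, which are non-negative measures. For $|\theta|\le T/n$,
\begin{equation}\label{seconddiff}
\widehat{(\tilde\omega-\omega)}(\theta)=\phi(\theta)-\tfrac12\phi(\theta+1/n)-\tfrac12\phi(\theta-1/n)=\widehat{uD}(\theta).
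\end{equation}
Let $L=n/T\ge1$, and let $F$ be the Fej\'er kernel with $\hat F(\theta)=(1-L|\theta|)_+$ on $[-\pi,\pi]$. It is a probability distribution with $F(j)=L(1-\cos(j/L))/(\pi j^2)$ for $j\ne0$. Since $\sum_{|j|>J}j^{-2}\le4/J$ for all $J>0$, it gives mass at least $1/2$ to $[-6L,6L]$. By \eqref{seconddiff},
\begin{equation}\label{fejer}
\|\tilde\omega*F-\omega*F\|\le\|uD\|\le4\eta .
\end{equation}
Because $x^2/3\le1-\cos x\le x^2/2$ on $[0,1]$, we have $\|\omega\|\ge\rho/6$ and $\max_j\omega(j)\le\rho/n$. Comparing total masses in \eqref{fejer} shows that $\|\tilde\omega\|\ge\rho/6-4\eta$.

Let $\mathcal I$ be any set of indices with $\sum_{i\notin\mathcal I}u(a_i)\alpha_i\le\eta$. Let $B$ be the set of integers within distance $6L$ of some $a_i$ with $i\in\mathcal I$, so that $|B|\le13L|\mathcal I|$. Then
\[
(\tilde\omega*F)(B)\ge\frac12\left(\frac\rho6-5\eta\right),\qquad(\omega*F)(B)\le\frac{\rho|B|}n\le\frac{13\rho|\mathcal I|}T .
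\]
By \eqref{fejer} and the choice of $\eta$, we conclude that $|\mathcal I|\ge T/312\ge c_0R/624$.

Taking $\mathcal I$ to contain all indices proves the first assertion. If $Z$ is a Poisson sum, apply Lemma~\ref{budget} with $A_0=\rho$ and error $1/2$. It gives $\sum_{a_i\le\beta n}u(a_i)\alpha_i\le\beta A/2$. For $\beta=\min\{1,2\eta/A\}$ we may therefore take $\mathcal I=\{i:a_i>\beta n\}$.
\end{proof}

\subsection{A Matching Construction}\label{upperSub}

Our approximation has one part for each obstruction. The first part has a small mean and is nearly invariant under small shifts. It attains the repeated squaring that Proposition~\ref{loglog} allows.

\begin{lemma}\label{smoother}
For each $\delta\in(0,1]$ there is a Poisson sum $U$ with at most $1+\log_2\log_2 n$ terms such that
\[
\E{|U|}\le\delta n,\qquad\dtv(U,U+j)\le\delta\quad\text{for all integers }|j|\le\delta^3n/256 .
\]
There is also a signed Poisson sum with one term that has both properties.
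\end{lemma}
\begin{proof}
If $\delta^3n<256$, take $U=0$. Otherwise, let $2^d\ge2$ be the largest power of two not exceeding $\delta^3n/128$. Put $d_s=\min\{d,2^s+3s-1\}$, so that $d_0=0$. Let $k$ be the least index with $d_k=d$. Then $k\le1+\log_2d\le1+\log_2\log_2 n$, and $d_s-2d_{s-1}\le7-3s$ for $1\le s\le k$. Define $U=\sum_{s=1}^ka_sY_s$ with
\[
a_s=2^{d-d_s},\qquad q_s=2^{d_s-d_{s-1}},\qquad\alpha_s=(2^sq_s/\delta)^2 .
\]
Its mean is
\[
\sum_{s=1}^k\delta^{-2}4^s\,2^{d+d_s-2d_{s-1}}\le\delta^{-2}2^d\sum_{s\ge1}2^{7-s}\le\delta n .
\]

For $Y\sim\Pois(\alpha)$, unimodality gives $\dtv(Y,Y+1)=\max_l\PP{Y=l}$, and this maximum is at most $(2e\alpha)^{-1/2}\le\alpha^{-1/2}$ \cite[Proposition A.2.7]{bhj}. By grouping binary digits, any integer $0\le j<2^d$ can be written as $\sum_sj_sa_s$ with integers $0\le j_s<q_s$. Therefore
\[
\dtv(U,U+j)\le\sum_{s=1}^k\dtv(Y_s,Y_s+j_s)\le\sum_{s=1}^k\frac{q_s}{\sqrt{\alpha_s}}\le\delta .
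\]
The distance is the same for $-j$, and $2^d>\delta^3n/256$. This proves the first assertion.

For the signed version, let $h=\lfloor\delta n\rfloor\ge\delta n/2$ and $U=Y-h^2$ with $Y\sim\Pois(h^2)$. Then $\E{|U|}\le h$ and $\dtv(U,U+j)\le|j|/h$, which suffices.
\end{proof}

The second part replaces $\nu$ by a quadrature rule with $O(M)$ nodes. Matching moments controls the bands $T\le M$. It says nothing about higher bands, where regularly spaced nodes would resonate, so we choose the nodes at random. A bounded number of large jumps then suppresses each high band. The event that there are too few large jumps is not rare enough to discard, and to reach the exponent $\rho$ we also use the smoothing that the small jumps provide on that event.

\begin{proposition}\label{quadrature}
There is $M_0$, depending only on $\rho$, such that the following holds for every integer $M\ge M_0$. Let $T_0$ be the largest power of two not exceeding $M^{5+5\rho}$. Then there is a Poisson sum with at most $(\lfloor\rho\rfloor+3)M$ terms whose law $\tilde\Phi$ satisfies
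\[
\|(\tilde\Phi-\Phi_n)*V_{T_0}\|\le CM^{-\rho}.
\]
\end{proposition}
\begin{proof}
\emph{Step 1: the rule.} Let $r=\lfloor\rho\rfloor+2$ and $x_k=nk^2/M^2$. For $1\le k\le M$, let $\nu_k$ be the restriction of $\nu$ to the cell $I_k=\Z\cap(x_{k-1},x_k]$. The non-negative measures on $I_k$ whose moments of orders $0,\dots,r$ agree with those of $\nu_k$ form a compact polytope. It is defined by $r+1$ linear equations and non-negativity, so each vertex has at most $r+1$ atoms.

Since $\nu_k$ is a convex combination of vertices, we can choose a random vertex $\tilde\nu_k$ with mean $\nu_k$. We do so independently for each $k$, and we put
\[
\Delta_k=\tilde\nu_k-\nu_k,\qquad\tilde\Phi=\CP(\tilde\nu_1+\dots+\tilde\nu_M).
\]
Every realization of $\tilde\Phi$ is the law of a Poisson sum with at most $(r+1)M$ terms.

For $j\in I_k$ we have $0\le j-\min I_k\le j-x_{k-1}\le2\sqrt{jn}/M$. Since the moments agree up to order $r$,
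\[
\sum_{j\in I_k}(j-\min I_k)^r|\Delta_k(j)|\le2\sum_{j\in I_k}(j-\min I_k)^r\frac\rho j\le2\rho\left(\frac{2\sqrt n}M\right)^r\sum_{j\in I_k}j^{r/2-1}.
\]
As $r\ge2$, we have $\sum_{j\le x_\kappa}j^{r/2-1}\le x_\kappa^{r/2}$. Applying Lemma~\ref{moments} to each non-empty cell gives
\begin{equation}\label{lowfreq}
\|(\Delta_1+\dots+\Delta_\kappa)*V_{2T}\|\le C\left(\frac{T\kappa}{M^2}\right)^r\qquad\text{for all $T$ and }1\le\kappa\le M .
\end{equation}

\emph{Step 2: choice of a realization.} We show that, for large $M$, some realization satisfies
\begin{equation}\label{pseudo}
\Bigg|\sum_{k>\kappa}\hat\Delta_k(\theta)\Bigg|\le M^{-1/10}\qquad\text{whenever }M^{1/4}\le\kappa\le M\text{ and }n|\theta|\le2T_0 .
\end{equation}
If $I_k$ has at most one point, then $\Delta_k=0$. Otherwise $|I_k|\le2(x_k-x_{k-1})$, and for $k\ge2$ we get
\[
\|\Delta_k\|\le2\|\nu_k\|\le\frac{4\rho(x_k-x_{k-1})}{x_{k-1}}\le\frac{24\rho}k .
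\]
Hence $\sum_{k>\kappa}\|\Delta_k\|^2\le CM^{-1/4}$ for integers $\kappa\ge M^{1/4}$. The summands in \eqref{pseudo} are independent, centered, and bounded by $\|\Delta_k\|$. For fixed $\kappa$ and $\theta$, Hoeffding's inequality \cite{hoeffding}, applied to the real and imaginary parts, shows that the sum exceeds $M^{-1/10}/2$ in modulus with probability at most $4\exp(-cM^{1/20})$.

Since first moments agree, the sum is $2\rho n$-Lipschitz in $\theta$. For large $M$ it is therefore enough to control it on the grid of mesh $1/(nM)$. There are at most $M(4T_0M+1)$ pairs of an index $\kappa$ and a grid point, which is polynomial in $M$. A union bound proves the claim, and we fix such a realization.

\emph{Step 3: low bands.} Let $T\le M$ and $\Delta=\Delta_1+\dots+\Delta_M$. Comparing transforms shows that
\[
(\tilde\Phi-\Phi_n)*W_T=\Phi_n*W_T*\big(\exp(\Delta*V_{2T})-\unit_0\big).
\]
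By Lemma~\ref{bands} and \eqref{lowfreq}, the norm of this is at most $CT^{-\rho}(T/M)^r$. Because $r>\rho$, the sum over $T\le M$ is at most $CM^{-\rho}$.

\emph{Step 4: high bands.} Lemma~\ref{bands} gives $\sum_{T>M}\|\Phi_n*W_T\|\le CM^{-\rho}$. Since $V_{T_0}=\sum_{T\le T_0}W_T$, it remains to prove that
\begin{equation}\label{highgoal}
\sum_{M<T\le T_0}\|\tilde\Phi*W_T\|\le CM^{-\rho}.
\end{equation}
Fix $T$ in this range. We may assume that $T<2\pi n$, as otherwise $W_T=0$. Set
\[
\kappa=\left\lceil\max\{M^2/T,\,M^{1/4}\}\right\rceil\le M,\qquad N=\lfloor x_\kappa\rfloor .
\]
Then $x_\kappa T/n=\kappa^2T/M^2\ge\kappa\ge M^{1/4}$. For large $M$ this forces $x_\kappa\ge1$, and so $N\ge x_\kappa/2$.

We separate the small and large jumps by writing $\tilde\Phi=\Theta*\CP(\xi)$, where
\[
\Theta=\CP(\tilde\nu_1+\dots+\tilde\nu_\kappa)=\Phi_N*\exp(\Delta_1+\dots+\Delta_\kappa),\qquad\xi=\sum_{k>\kappa}\tilde\nu_k .
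\]
The mass of $\xi$ is $\Lambda=\sum_{N<j\le n}\rho/j=2\rho\log(M/\kappa)+O(1)$. On the support of $\hat W_T$, the bounds \eqref{abel} and \eqref{pseudo} give
\[
|\hat\xi(\theta)|\le\frac{\pi\rho}{x_\kappa|\theta|}+M^{-1/10}\le CM^{-1/10},
\]
and $|\hat\xi'|\le\rho n$ everywhere. Fix an integer $K$ with $(K-1)/10\ge6+6\rho$. Lemma~\ref{beurling} with $L=n/T$ yields
\[
\|\xi^{*K}*W_T\|\le CTM^{-(K-1)/10}\le CM^{-\rho-1}.
\]
Now expand $\CP(\xi)=e^{-\Lambda}\sum_l\xi^{*l}/l!$, and use $\|\Theta\|=1$ and $e^{-\Lambda}\sum_{l\ge K}\Lambda^{l-K}/l!\le1$. We obtain
\begin{align}
\|\tilde\Phi*W_T\|&\le\|\Theta*W_T\|\,e^{-\Lambda}\sum_{l<K}\frac{\Lambda^l}{l!}+\|\xi^{*K}*W_T\|\nonumber\\
&\le C\,\|\Theta*W_T\|\left(\frac\kappa M\right)^{2\rho}\left(1+\log\frac M\kappa\right)^K+CM^{-\rho-1}.\label{fewjumps}
\end{align}

Suppose first that $T\le M^{7/4}$. Then $M^2/T\le\kappa\le2M^2/T$, so the right side of \eqref{lowfreq} is bounded by a constant. By Lemma~\ref{bands},
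\[
\|\Theta*W_T\|\le\|\Phi_N*W_T\|\,e^{\|(\Delta_1+\dots+\Delta_\kappa)*V_{2T}\|}\le C\left(\frac{\kappa^2T}{M^2}\right)^{-\rho}.
\]
The first term of \eqref{fewjumps} is therefore at most $CT^{-\rho}(1+\log(T/M))^K$. Summed over the powers of two $T>M$, this is at most $CM^{-\rho}$.

Suppose instead that $T>M^{7/4}$. Then $\kappa\le2M^{1/4}$ and $\|\Theta*W_T\|\le6$, so the first term of \eqref{fewjumps} is at most $CM^{-3\rho/2}(\log M)^K$. There are only $O(\log M)$ bands up to $T_0$. These terms, together with all the second terms of \eqref{fewjumps}, thus contribute at most $CM^{-\rho}$. This proves \eqref{highgoal}.
\end{proof}

We can now add the two parts and compare the result with the lower bounds.

\begin{theorem}\label{main}
Let $Q_\infty(n)$ be the steady-state number in an $M^n/M/\infty$ queue with $\rho=\lambda/\mu>0$. There are constants $c,C>0$, depending only on $\rho$, such that for all $n\ge2$ and $0\le\eps\le1/2$, with $R=\min\{n,\eps^{-1/\rho}\}$,
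\begin{gather*}
\log_2\log_2 n+cR-C\ \le\ m_\eps(Q_\infty(n))\ \le\ \log_2\log_2 n+CR,\\
cR\ \le\ m_\eps^\pm(Q_\infty(n))\ \le\ CR .
\end{gather*}
\end{theorem}
\begin{proof}
We start with the lower bounds. Corollary~\ref{perturb}, applied to constant $U$, provides $\tau=\tau(\rho)>0$ such that $\dtv(Q_\infty(n),Q_\infty(n)+j)\le1/4$ for $0\le j\le\tau n$. Also $\E{Q_\infty(n)}=\rho n$. Hence Proposition~\ref{loglog} applies with error $1/2$, with $\gamma=1/8$, and with the $\beta$ of Proposition~\ref{resolution}. If $R\ge R_0$, the two propositions give both lower bounds. If $R<R_0$, the bounds follow from $m_1\ge0$ and $m_\eps^\pm\ge1$ after adjusting the constants.

For the upper bounds, \eqref{dprep} shows that $n$ terms always suffice, so we may assume that $R=\eps^{-1/\rho}$. Let $M\ge M_0$ and $\delta=M^{-1-\rho}$. Take $\tilde\Phi$ and $T_0$ from Proposition~\ref{quadrature}, and let $\sigma$ be the law of either variable $U$ from Lemma~\ref{smoother}.

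Put $J=\delta^3n/256$ and note that $T_0\ge\delta^{-5}/2$. The Cauchy--Schwarz inequality and Parseval's identity give
\[
\sum_{|j|>J}|V_{T_0}(j)|\le\left(\frac4J\right)^{1/2}\Big(\sum_jj^2|V_{T_0}(j)|^2\Big)^{1/2}\le\left(\frac4J\cdot\frac n{\pi T_0}\right)^{1/2}\le C\delta .
\]
Since $\sum_jV_{T_0}(j)=1$, Lemma~\ref{smoother} now yields
\[
\|\sigma-\sigma*V_{T_0}\|\le\sum_j|V_{T_0}(j)|\,\|\sigma-\sigma*\unit_j\|\le C\delta .
\]
Combining this with Proposition~\ref{quadrature} and Corollary~\ref{perturb}, we find
\[
\|\tilde\Phi*\sigma-\Phi_n\|\le\|(\tilde\Phi-\Phi_n)*V_{T_0}\|+2\|\sigma-\sigma*V_{T_0}\|+\|\Phi_n*\sigma-\Phi_n\|\le CM^{-\rho}.
\]
This is at most $\eps$ for some integer $M$ with $M_0\le M\le CR$. The law $\tilde\Phi*\sigma$ uses at most $(\lfloor\rho\rfloor+3)M$ terms in addition to those of $U$, which gives both upper bounds.
\end{proof}

\begin{remark}
Allowing non-integer weights $a_1,\dots,a_m$ would only change $\eps$ by a constant factor. Let $Z_1$ be the sum of the terms with such weights, and let $\Lambda$ be the total of their Poisson means. Then $\PP{Z_1\in\Z}$ is the Ces\`aro limit over $k$ of $\E{e^{2\pi\ii kZ_1}}$. This expectation has modulus $e^{-w_k}$, where $w_k=\sum_{a_i\notin\Z}\alpha_i(1-\cos2\pi ka_i)$ lies in $[0,2\Lambda]$ and has Ces\`aro mean $\Lambda$. By convexity, $\PP{Z_1\in\Z}\le(1+e^{-2\Lambda})/2$. If the whole sum is within $\eps$ of an integer-valued variable, it follows that $1-e^{-\Lambda}\le2\eps$. Deleting $Z_1$ then leaves an error of at most $3\eps$.
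\end{remark}

\subsection{Service Distributions with Bounded Support}\label{boundedSub}

We now let the service times be independent with a general distribution $G$ of finite mean, and we write $\bar G=1-G$. A batch of age $t$ has $\Bin(n,\bar G(t))$ customers left. Classifying the batches by this number shows that $Q_\infty(n)$ has law $\CP(\nu_n)$, where
\begin{equation}\label{generalnu}
\nu_n(j)=\lambda\int_0^\infty\PP{\Bin(n,\bar G(t))=j}\dd t,\qquad j\ge1 .
\end{equation}
This is Theorem 2.11 of \cite{dp}, with the expected spacings written as integrals. If the service times are bounded, there is no supply of old, nearly empty batches to smooth the distribution. We show that almost none of the $n$ terms can then be saved.

\begin{theorem}\label{bounded}
Let $Q_\infty(n)$ be the steady-state number in an $M^n/G/\infty$ queue, where $G$ has a density $g$ that vanishes outside $[0,b]$ for some $b<\infty$. For all $0\le\eps\le e^{-2\lambda b}/4$ and $\Gamma>0$,
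\begin{equation}\label{linear}
m^\pm_\eps(Q_\infty(n))\ge n-(n+1)\left(\frac{2\Gamma e^{2\lambda b}}\lambda\,\eps+\int_0^b(g(t)-\Gamma)_+\dd t\right).
\end{equation}
Consequently, for each $\eta>0$ there is $\eps>0$, depending only on $\eta$, $\lambda$ and $G$, such that $m_\eps(Q_\infty(n))\ge m^\pm_\eps(Q_\infty(n))\ge(1-\eta)n$ for all $n\ge2$.
\end{theorem}
\begin{proof}
Let $\Phi=\CP(\nu_n)$. By \eqref{generalnu} we have $\|\nu_n\|\le\lambda b$, and so $\|\Phi^{-1}\|\le e^{2\lambda b}$. Suppose that a signed Poisson sum with $m$ terms, translation $a_0$, jump measure $\tilde\nu$ and law $\tilde\Phi$ is within $\eps$ of $Q_\infty(n)$. Then $\Psi=(\tilde\Phi-\Phi)*\Phi^{-1}$ has norm at most $2\eps e^{2\lambda b}\le1/2$. Hence $D=\log(\unit_0+\Psi)$ is real, has total mass zero, and satisfies $\|D\|\le4\eps e^{2\lambda b}$.

As in the proof of Proposition~\ref{resolution}, continuity gives
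\[
\hat D(\theta)=\ii a_0\theta+\sum_j(\tilde\nu(j)-\nu_n(j))(e^{\ii j\theta}-1),
\]
this time for all real $\theta$. Periodicity forces $a_0=0$, and then $D(j)=\tilde\nu(j)-\nu_n(j)$ for $j\ne0$. Let $B$ be the set of integers in $\{1,\dots,n\}$ that are not used as weights. Then $|B|\ge n-m$ and $\nu_n(B)\le\|D\|/2\le2\eps e^{2\lambda b}$.

Finally, let $f(x)=\PP{\Bin(n,x)\in B}$. Each binomial probability integrates to $1/(n+1)$ over $x\in[0,1]$, so
\[
\frac{|B|}{n+1}=\int_0^1f(x)\dd x=\int_0^bf(\bar G(t))g(t)\dd t\le\frac\Gamma\lambda\,\nu_n(B)+\int_0^b(g(t)-\Gamma)_+\dd t .
\]
This proves \eqref{linear}. For the last assertion, first choose $\Gamma$ large and then $\eps$ small.
\end{proof}

For example, if service is uniform on $[0,b]$ and $\eps\le e^{-2\lambda b}/4$, then at most $2(n+1)\eps e^{2\lambda b}/(\lambda b)$ terms can be saved. Some regularity of $G$ is needed, since for deterministic service $Q_\infty(n)$ is exactly $n$ times one Poisson variable.

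\section{Batches of Random Size}\label{randomSec}

In this section we show that the iterated logarithm depends neither on exponential service nor on a fixed batch size. The batch sizes in the $n$th system are i.i.d.\ copies of a non-negative integer-valued variable $N(n)$, independent of the arrival epochs and of the i.i.d.\ service times. We assume that they are of order $n$, in the sense that
\begin{equation}\label{batchcond}
\sup_n\frac{\E{N(n)}}n<\infty,\qquad\lim_{\beta\downarrow0}\limsup_{n\to\infty}\PP{N(n)\le\beta n}=0 .
\end{equation}
This covers $N(n)=n$. It also covers the sums of $n$ i.i.d.\ non-negative integer variables considered in \cite[Theorem 3.5]{dp}, provided that their mean is positive and finite.

The service distribution $G$ has finite mean and a density $g$. We let $\ell\in(0,\infty]$ be the Lebesgue measure of $\{t:g(t)>0\}$, with the convention $e^{-\infty}=0$. The ages $t_i$ of past batches form a Poisson process of rate $\lambda$ on $(0,\infty)$. Given the ages, the steady-state number in system $Q_\infty(n)$ is a sum of independent variables with the mixed binomial laws $\Bin(N(n),\bar G(t_i))$. Its law is thus $\CP(\nu_n)$, where $\nu_n$ is given by \eqref{generalnu} with $N(n)$ trials, and its mean is at most $A_0n$ for a constant $A_0$.

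Subsection~\ref{shiftSub} gives a substitute for Corollary~\ref{perturb}. Subsection~\ref{lawSub} combines it with Proposition~\ref{loglog} and Lemma~\ref{smoother}.

\subsection{Stability under Small Shifts}\label{shiftSub}

A single batch whose age lies in $\{g>0\}$ is enough to smooth the queue length, and such a batch exists with probability $1-e^{-\lambda\ell}$.

\begin{lemma}\label{shift}
Under the assumptions of this section,
\[
\lim_{\tau\downarrow0}\limsup_{n\to\infty}\max_{0\le j\le\tau n}\dtv(Q_\infty(n),Q_\infty(n)+j)\le e^{-\lambda\ell}.
\]
\end{lemma}
\begin{proof}
Fix a set $\mathcal A\subset\{g>0\}$ of finite positive measure $\ell'$, and let $\Xi=\bar G(t)$ with $t$ uniform on $\mathcal A$. The law of $t$ is absolutely continuous with respect to $G$, and $\bar G$ maps $G$ to the uniform law. Hence $\Xi$ has a density $f$ on $(0,1)$. Let $X_k\sim\Bin(k,\Xi)$.

Condition on the number of batch ages in $\mathcal A$. If this number is positive, then $Q_\infty(n)$ is the sum of a copy of $X_{N(n)}$ and an independent variable. Therefore
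\begin{equation}\label{onebatch}
\dtv(Q_\infty(n),Q_\infty(n)+j)\le e^{-\lambda\ell'}+\sum_k\PP{N(n)=k}\dtv(X_k,X_k+j).
\end{equation}

Given $\zeta>0$, choose a Lipschitz probability density $f_1$ on $\mathbb R$, with compact support in $(0,1)$, such that $\int|f-f_1|\le\zeta$. Replacing $f$ by $f_1$ changes the law of $X_k$ by at most $\zeta/2$ in total variation. After the replacement, the probability of the value $i\in\{0,\dots,k\}$ is $\E{f_1(B_i)}/(k+1)$, where $B_i\sim\mathrm{Beta}(i+1,k-i+1)$. For $k\ge1$ we have $\E{|B_i-i/k|}\le2k^{-1/2}$. This probability thus differs from $f_1(i/k)/(k+1)$ by at most $C_1k^{-3/2}$, where $C_1$ depends only on $f_1$, and both quantities vanish for all other $i$. Using the Lipschitz property once more, we obtain
\[
\dtv(X_k,X_k+j)\le\zeta+C_2\left(k^{-1/2}+j/k\right),\qquad j\ge0,
\]
with $C_2$ depending only on $f_1$.

For $j\le\tau n$ and any $\beta>0$, the sum in \eqref{onebatch} is therefore at most
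\[
\PP{N(n)\le\beta n}+\zeta+C_2\left((\beta n)^{-1/2}+\tau/\beta\right).
\]
To finish, let $n\to\infty$, then $\tau\downarrow0$, then $\beta\downarrow0$ and $\zeta\downarrow0$, and finally $\ell'\uparrow\ell$.
\end{proof}

\subsection{Extending the Iterated Logarithm}\label{lawSub}

At fixed accuracy we can replace the quadrature of Proposition~\ref{quadrature} by simple rounding.

\begin{theorem}\label{general}
Suppose that the batch sizes satisfy \eqref{batchcond}, and that $G$ has finite mean and a density that is positive on a set of measure exactly $\ell\in(0,\infty]$. Fix $\eps\in(0,1)$. As $n\to\infty$,
\begin{align*}
m_\eps(Q_\infty(n))&\ge\log_2\log_2 n-O(1)&&\text{if }\eps<1-e^{-\lambda\ell},\\
m_\eps(Q_\infty(n))&\le\log_2\log_2 n+O(1)&&\text{if }\eps>e^{-\lambda\ell}.
\end{align*}
The implied constants may depend on $\eps$, $\lambda$, $G$ and the sequence of batch size laws.
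\end{theorem}
\begin{proof}
For the lower bound, put $\gamma=(1-\eps-e^{-\lambda\ell})/3$. By Lemma~\ref{shift}, there is $\tau>0$ such that $Q_\infty(n)$ satisfies the hypothesis of Proposition~\ref{loglog} for all large $n$. That proposition, with $\beta=1$, gives the claim.

For the upper bound, put $\gamma=(\eps-e^{-\lambda\ell})/5$, and write $Q=Q_\infty(n)=\sum_jjY_j$ with independent $Y_j\sim\Pois(\nu_n(j))$. Choose $\tau\in(0,1]$ such that, for all large $n$, we have $\dtv(Q,Q+j)\le e^{-\lambda\ell}+\gamma$ for $0\le j\le\tau n$. Let $U$ be the Poisson sum of Lemma~\ref{smoother} with $\delta=\gamma\tau$, taken independent of the $Y_j$. Then $\PP{U>\tau n}\le\gamma$, so
\[
\dtv(Q,Q+U)\le e^{-\lambda\ell}+2\gamma .
\]

For an integer $M\le n$, let $h=\lceil n/M\rceil$ and $Q'=\sum_jh\lfloor j/h\rfloor Y_j$. With $A_1=\sup_n\E{N(n)}/n$,
\[
\E{|Q-Q'|}\le\sum_j\min\{j,h\}\,\nu_n(j)\le\lambda n\int_0^\infty\min\{A_1\bar G(t),2/M\}\dd t .
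\]
The integral tends to zero as $M\to\infty$, by dominated convergence. Fix $M\ge A_0/\gamma$, independent of $n$, for which the right side is at most $\gamma\delta^3n/256$. Then $|Q-Q'|\le\delta^3n/256$ with probability at least $1-\gamma$. Conditioning on $(Q,Q')$ and using Lemma~\ref{smoother}, we get
\[
\dtv(Q+U,Q'+U)\le\gamma+\delta\le2\gamma .
\]

Lastly, delete from $Q'$ the terms with $j>Mn$. This changes $Q'$ with probability at most $\sum_{j>Mn}\nu_n(j)\le A_0/M\le\gamma$. The remaining non-zero weights are multiples of $h$ not exceeding $Mn$, so after merging equal weights there are at most $M^2$ terms. Adding $U$ gives a Poisson sum with at most $M^2+1+\log_2\log_2 n$ terms, and its distance from $Q$ is at most $e^{-\lambda\ell}+5\gamma=\eps$.
\end{proof}

When $\ell=\infty$, both conditions on $\eps$ hold automatically. This case includes the gamma, Weibull and lognormal distributions, as well as Pareto distributions with finite mean.

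\begin{corollary}\label{unbounded}
Suppose that the batch sizes satisfy \eqref{batchcond}, and that $G$ has finite mean and a density that is positive on a set of infinite measure. Then, for each fixed $\eps\in(0,1)$,
\[
m_\eps(Q_\infty(n))=\log_2\log_2 n+O(1)\qquad\text{as }n\to\infty .
\]
\end{corollary}

\begin{remark}
Theorem~\ref{general} also shows that the accuracy in Theorem~\ref{bounded} has to be exponentially small in $\lambda b$. Take uniform service on $[0,b]$, batches of size $n$, and $\lambda b\ge1$. At least $(n-1)/2$ terms are needed when $\eps\le e^{-2\lambda b}/4$, whereas $\log_2\log_2 n+O(1)$ terms suffice for each fixed $\eps>e^{-\lambda b}$.
\end{remark}

\section{Conclusion and Final Remarks}\label{concSec}

We have determined how far the Poisson sum of Daw and Pender can be shortened under exponential service, for every batch size and every accuracy $\eps\le1/2$, up to constants that depend on $\rho$. The two parts of the answer have separate causes. About $\log_2\log_2 n$ terms are needed to spread the mass over individual integers without inflating the mean, and order $\min\{n,\eps^{-1/\rho}\}$ terms are needed to resolve the jump measure. For other service densities with finite mean, the answer at a small fixed accuracy is doubly logarithmic in $n$ if the density is positive on a set of infinite measure, and linear in $n$ if its support is bounded.

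These lower bounds concern the length of a representation, and they are not bounds on the running time of arbitrary samplers. For instance, \eqref{dprep} can be sampled exactly by drawing the Poisson number of non-empty batches, whose mean is of order $\log n$, and then drawing their sizes. We have also made no attempt to optimize the constants in Proposition~\ref{quadrature}.

Three questions remain open. First, for uniform service we do not know how $m_\eps$ passes from linear to doubly logarithmic growth between the two accuracies in the last remark. Second, our results do not give the growth rate for discrete service distributions such as the geometric. Third, we have found the joint dependence on $n$ and $\eps$ only for exponential service, and it would be interesting to learn how the tail of a general service distribution determines the analogue of $\eps^{-1/\rho}$.

\end{document}
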